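# On the Cut Points of the Stiefel Manifold: A sharp bound for every geodesic and the geodesics that attain it

Claude

*Autonomous unpublished manuscript*

**Abstract.** A geodesic is a shortest path up to its cut point and no further. In this work, we locate cut points on the Stiefel manifold $St(n,p)$, $2\le p\le n-2$, under the canonical metric. Stoye and Zimmermann exhibited such points on $St(4,2)$, for velocities from a plane of maximal curvature. We prove a bound for all geodesics in all of these dimensions. Let $\theta_1\ge\theta_2$ be the two largest rotation angles of the skew-symmetric generator of a nonconstant geodesic. If $\theta_1>\theta_2$, the geodesic is minimizing up to the first positive root of
$$\theta_1\sin(\theta_1t)=\theta_2\sin(\theta_2t).$$
If $\theta_1=\theta_2$, it is minimizing up to $\omega/\theta_1$, where $\omega\approx2.0288$ is the first positive root of $t\cos t+\sin t$. We determine exactly which geodesics have their cut point at this time. They include all geodesics whose velocity is orthogonal to the columns of the starting frame, and for these the cut point is the first conjugate point. No better bound in terms of the spectrum of the generator exists.

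**Keywords:** Stiefel manifold, Canonical metric, Cut points, Conjugate points, Convex order, Injectivity radius

## 1 Introduction

Interpolation and averaging on the Stiefel manifold require shortest paths between orthonormal frames. Under the canonical metric, the initial value problem for geodesics is solved by a matrix exponential [4]. The endpoint problem has no closed-form solution in general [11] and is treated iteratively [8, 12]. One then has to decide whether the computed geodesic is a shortest one, that is, whether it ends no later than its cut point.

Most earlier work addresses this question through the injectivity radius. Rentmeesters [8] bounded it from below by $\sqrt{4/5}\,\pi$. Absil and Mataigne [1] found conjugate points along geodesics of length $\sqrt2\,\omega\approx0.9133\pi$ and conjectured that this is the exact value. Independently, Stoye and Zimmermann [10] studied the geodesics on $St(4,2)$ with velocity in a plane of maximal curvature. Their main theorem places the cut point at the first conjugate point, at distance $\sqrt2\,\omega$. In higher dimensions, it provides conjugate points.

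The subsequent paper [9] determines the injectivity radius for parts of a family of metrics, which do not contain the canonical one. Bounds on Stiefel distances are given in [7]. For quotients of the unitary group, Larotonda [6] proves minimality of short one-parameter curves by a convexity argument along the fiber.

The injectivity radius records only the earliest cut point, and it says nothing about longer geodesics. We treat each geodesic individually. For $2\le p\le n-2$ and a generator $X=\begin{bmatrix}A&-B^T\\B&0\end{bmatrix}\neq0$, our main result (Theorem 7) states that the cut time satisfies
$$\tau(\theta_1,\theta_2)\le t_c(X)\le\pi/\theta_1,$$
where $\tau$ is the time described in the abstract. For $\theta_2=0$, the two bounds coincide. For $\theta_2>0$, the lower bound is attained if and only if the two largest angles belong to a direct summand of $X$ that generates a geodesic on $St(4,2)$.

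In particular, we obtain the cut time of every geodesic with $A=0$. The theorem of [10] is the case of two equal nonzero singular values of $B$. For $n=2p$ and $B=I_p$, the cut point lies at distance $\omega\sqrt p$, far outside the injectivity radius when $p$ is large. The canonical case of the conjecture in [1] is a by-product.

The starting point, a minimization over the orthogonal completions of a frame, is that of [8, 12]. We rewrite it with a perturbation determinant, in the spirit of Krein's spectral shift theory. The Herglotz representation, Horn's inequality and the convex order of measures are classical tools. The main new step is a comparison principle: minimality is inherited downwards in the convex order of a matrix-valued spectral measure.

**Organization.** Section 2 collects the background. Section 3 proves the comparison principle. Section 4 treats two explicit families of geodesics. In Section 5, every geodesic is compared with these families, which yields the main theorem. Section 6 is a summary.

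**Notation.**

| Symbol | Meaning |
|---|---|
| $m$, $U_0$ | $m=n-p$, base point $U_0=\begin{bmatrix}I_p\\0\end{bmatrix}$ |
| $\langle X,Y\rangle$, $\Vert X\Vert$ | $\frac12\operatorname{tr}(X^TY)$ and the associated norm |
| $\hat R$, $\hat Z$ | $\operatorname{diag}(I_p,R)$ for $R\in SO(m)$, $\operatorname{diag}(0,Z)$ for $Z\in\operatorname{skew}(m)$ |
| $J$ | $\begin{bmatrix}0&-1\\1&0\end{bmatrix}$ |
| $\succeq$ | order of positive semidefinite Hermitian matrices |

## 2 Background theory

### 2.1 The Stiefel manifold

We assume $2\le p\le n-2$ unless stated otherwise. The canonical metric on $St(n,p)=SO(n)/SO(m)$ is the quotient of $\langle\cdot,\cdot\rangle$. By homogeneity, it suffices to consider geodesics from $U_0$. They are [4]
$$\gamma_X(t)=e^{tX}U_0,\qquad X=\begin{bmatrix}A&-B^T\\B&0\end{bmatrix},\quad A\in\operatorname{skew}(p),\ B\in\mathbb R^{m\times p}.$$
Such matrices $X$ are called *horizontal*. The *angles* $\theta_1\ge\theta_2\ge\dots\ge0$ of $X$ are defined by writing its eigenvalues as $\pm i\theta_j$, with an extra zero if $n$ is odd. Thus $\|X\|^2=\sum_j\theta_j^2$.

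For $O\in O(p)$ and $O'\in O(m)$, the isometry $U\mapsto\operatorname{diag}(O,O')UO^T$ fixes $U_0$. Two frames with the same upper $p\times p$ block have lower blocks with the same Gram matrix, so they differ by such an isometry with $O=I$. Consequently:

**(I)** The distance from $U_0$ to $U$ depends only on the upper block of $U$, up to orthogonal similarity.

The squared distance from $I$ to $Q$ in $SO(n)$ is $\ell(Q)=\frac12\sum_\lambda(\arg\lambda)^2$. Here $\lambda$ runs through the eigenvalues of $Q$, and $\arg\lambda\in(-\pi,\pi]$. We have $\ell(e^X)\le\|X\|^2$, with equality exactly for $\theta_1\le\pi$. Since the quotient map is a Riemannian submersion,
$$\operatorname{dist}(U_0,e^XU_0)^2=\min_{R\in SO(m)}\ell(e^X\hat R).\tag{1}$$

### 2.2 Cut points and conjugate points

The cut time $t_c(X)$ is the largest $t$ such that $\gamma_X$ is minimizing on $[0,t]$. It is the first time at which $\gamma_X(t)$ is conjugate to $U_0$ or is reached by another geodesic of the same length [3, Chapter 13, Prop. 2.2]. Formula (1) gives $t_c(X)\le\pi/\theta_1$.

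**Lemma 1.** *Let $\theta_1<\pi$ and $g(R)=\ell(e^X\hat R)$. Then $I$ is a critical point of $g$. The point $\gamma_X(1)$ is conjugate to $U_0$ along $\gamma_X$ if and only if the Hessian of $g$ at $I$ is degenerate.*

*Proof.* The matrix exponential is a local diffeomorphism at $X$. Near $I$, the derivative of $g$ along the left-invariant field of $Z'$ is $2\langle\log(e^X\hat R),\hat Z'\rangle$, which vanishes at $R=I$. Hence
$$\operatorname{Hess}g(Z,Z')=2\langle Y_Z,\hat Z'\rangle,\qquad Y_Z=\tfrac{d}{d\varepsilon}\big|_{0}\log(e^Xe^{\varepsilon\hat Z}).$$
So $Z$ lies in the kernel of the Hessian exactly when $Y_Z$ is horizontal. The horizontal matrices of the form $Y_Z$ make up the kernel of the differential of $Y\mapsto e^YU_0$ at $X$. ∎

### 2.3 The critical curve

For $|u|<2\pi$, let
$$f(u)=\frac u2\cot\frac u2=1-\frac{u^2}{12}-\sum_{j\ge2}\alpha_ju^{2j},\qquad\text{where all }\alpha_j>0,\tag{2}$$
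and put $h(x,y)=f(x+y)+f(x-y)$. The addition theorems give
$$h(x,y)=\frac{x\sin x-y\sin y}{\cos y-\cos x}\quad(0\le y<x\le\pi),\qquad h(x,x)=1+x\cot x.$$
For $\theta_1>0$, the function $t\mapsto h(t\theta_1,t\theta_2)$ decreases strictly from $2$ to $-\infty$ on $[0,2\pi/(\theta_1+\theta_2))$. We denote its zero by $\tau(\theta_1,\theta_2)$. This is the time described in the abstract. It equals $\pi/\theta_1$ if $\theta_2=0$, and it is smaller otherwise.

The *critical curve* is
$$\mathcal C=\{(x_1,x_2)\mid 0<x_2\le x_1<\pi,\ h(x_1,x_2)=0\}.$$
The function $x\sin x$ increases on $[0,\omega]$ and decreases on $[\omega,\pi]$. Therefore $\mathcal C$ consists of $(\omega,\omega)$ and of the pairs $x_2<\omega<x_1$ with $x_1\sin x_1=x_2\sin x_2$. Every $x_1\in(\omega,\pi)$ occurs.

## 3 On spectral measures and a comparison of geodesics

### 3.1 A determinant formula for the distance

A *spectral measure* on a real Euclidean space $W$ is a finitely supported family $\mu=(\mu_x)_{|x|<\pi}$ of positive semidefinite Hermitian operators on the complexification $W^{\mathbb C}$ with
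$$\mu_{-x}=\overline{\mu_x},\qquad\sum_x\mu_x=I,\qquad\sum_xx\mu_x=0.$$
Its compression $\mu^V$ to a subspace $V\subset W$ is again a spectral measure.

Let $X$ be horizontal with $\theta_1<\pi$, and let $\Pi_x$ be its eigenprojector for the eigenvalue $ix$. The lower right $m\times m$ blocks of the $\Pi_x$ form the *spectral measure of $X$*. Its mean vanishes because $X$ is horizontal.

For $s>0$, define
$$T(s,x)=\frac{1-e^{-s+ix}}{1+e^{-s+ix}}=a(s,x)-i\,b(s,x),$$
$$a(s,x)=\frac{\sinh s}{\cosh s+\cos x},\qquad b(s,x)=\frac{\sin x}{\cosh s+\cos x}.$$
We will use the standard integral $\int_0^\infty b(s,x)\,ds=x$ for $|x|<\pi$.

The operator $E_\mu(s)=\sum_xT(s,x)\mu_x$ is real. Its symmetric part is $\sum_xa(s,x)\mu_x\succeq\tanh(s/2)I$. For $R\in SO(W)$, set
$$\Phi_\mu(R)=\int_0^\infty\log\det\Big(\frac{I+R}2+E_\mu(s)\frac{I-R}2\Big)\,ds.$$
The matrix under the determinant fixes $\ker(I-R)$ pointwise. Block triangularity gives
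$$\Phi_\mu(R)=\Phi_{\mu^V}(R|_V)\qquad\text{whenever }V\supset\operatorname{range}(I-R).\tag{3}$$
If $I-R$ is invertible, the matrix equals $(E_\mu+L)(I-R)/2$, where $L=(I+R)(I-R)^{-1}$ is skew-symmetric. Hence the determinant is positive. The integrand is $O(|\log s|)$ at $0$ and $O(e^{-s})$ at $\infty$.

**Lemma 2.** *Let $X$ be horizontal with $\theta_1<\pi$ and spectral measure $\mu$. Then*
$$\ell(e^X\hat R)=\|X\|^2-2\Phi_\mu(R).$$
*In particular, $\gamma_X$ is minimizing on $[0,1]$ if and only if $\Phi_\mu\le0$.*

*Proof.* Integrating $\int_0^\infty b\,ds=x$ with respect to $x$ gives
$$x^2=-2\int_0^\infty\log\frac{\cosh s+\cos x}{\cosh s+1}\,ds,\qquad|x|\le\pi.$$
With $r=e^{-s}$, summation over the eigenvalues of $Q\in SO(n)$ yields
$$\ell(Q)=-2\int_0^\infty\log\frac{\det(I+rQ)}{(1+r)^n}\,ds.$$
For $Q=e^X$, the lower right block of $(I+rQ)^{-1}rQ$ is $(I-E_\mu)/2$. Therefore
$$\frac{\det(I+rQ\hat R)}{\det(I+rQ)}=\det\Big(I+\tfrac12(I-E_\mu)(R-I)\Big),$$
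which is the determinant in $\Phi_\mu$. The last statement follows from (1). ∎

Next, consider the kernel
$$k(x,y)=\int_0^\infty\operatorname{Re}\big(1-T(s,x)T(s,y)\big)\,ds.$$
Since $T(s,x)=\tanh\frac{s-ix}2$, the subtraction theorem for $\tanh$ shows that, for $x\ne y$, the integrand is
$$\cot\tfrac{x-y}2\,\big(b(s,x)-b(s,y)\big).\tag{4}$$
For $|x|<\pi$, it follows that
$$k(x,y)=2f(x-y)\quad(|y|<\pi),\qquad k(x,\pi)=-x\tan\tfrac x2.\tag{5}$$
The case $y=x$ is obtained by continuity. Averaging over $\pm y$ gives
$$\int_0^\infty\big(1-a(s,x)a(s,y)\big)\,ds=h(x,y),\qquad |x|,|y|<\pi.\tag{6}$$

### 3.2 The comparison principle

We write $\mu\le_{cx}\tilde\mu$ if $\sum_x\psi(x)(\tilde\mu_x-\mu_x)\succeq0$ for all convex functions $\psi$ on $(-\pi,\pi)$. This *convex order* is preserved by compressions.

**Proposition 3.** *Let $\mu\le_{cx}\tilde\mu$ be spectral measures on $W$, and let $D=\sum_xx^2(\tilde\mu_x-\mu_x)\succeq0$. For all $R\in SO(W)$,*
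$$\Phi_{\tilde\mu}(R)-\Phi_\mu(R)\ge\tfrac1{24}\operatorname{tr}\big((I-R)^TD(I-R)\big).$$
*Moreover, $D=0$ only if $\mu=\tilde\mu$.*

*Proof.* By (3), we may assume for the inequality that $I-R$ is invertible. Put $\delta=\tilde\mu-\mu$ and $G_\eta(s)=(E_{\mu+\eta\delta}(s)+L)^{-1}$ for $0\le\eta\le1$. Then
$$\Phi_{\tilde\mu}(R)-\Phi_\mu(R)=\int_0^\infty\!\!\int_0^1q(s,\eta)\,d\eta\,ds,\qquad q(s,\eta)=\sum_xT(s,x)\operatorname{tr}\big(\delta_xG_\eta(s)\big),$$
and $q$ is real.

As a function of $z=e^{-s}$, the matrix $E_{\mu+\eta\delta}+L$ extends holomorphically to the unit disc and has positive definite Hermitian part there. The same is then true of $G_\eta$. The matrix Herglotz theorem (see [5]; it follows from the scalar theorem by polarization) provides a Hermitian matrix $H$ and a positive semidefinite matrix measure $\nu_\eta$ on $(-\pi,\pi]$ with
$$G_\eta(s)=iH+\int T(s,y)\,d\nu_\eta(y).$$
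At $z=0$, we have $G_\eta=(I+L)^{-1}=(I-R)/2$. So $H$ does not depend on $\eta$, and the total mass of $\nu_\eta$ is $\frac14(I-R)(I-R)^T$.

Traces of products of two Hermitian matrices are real. Taking real parts and using $\sum_x\delta_x=0$, we obtain
$$q(s,\eta)=\sum_xb(s,x)\operatorname{tr}(\delta_xH)-\sum_x\int\operatorname{Re}\big(1-T(s,x)T(s,y)\big)\operatorname{tr}\big(\delta_x\,d\nu_\eta(y)\big).$$
For each of the finitely many $x$, the function $\operatorname{Re}(1-T(\cdot,x)T(\cdot,y))$ is bounded in $L^1(ds)$ uniformly in $y$. For $y$ away from $x$, this follows from (4). For $y$ near $x$, it follows from the uniform estimate $T=1+O(e^{-s})$. Hence Fubini's theorem applies, and we may integrate over $s$ first.

The first sum integrates to $\operatorname{tr}(H\sum_xx\delta_x)=0$. By (2) and (5), the function $x\mapsto-k(x,y)-x^2/6$ is convex on $(-\pi,\pi)$ for every $y\in(-\pi,\pi]$. Thus $-\sum_xk(x,y)\delta_x\succeq D/6$, and
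$$\int_0^\infty q(s,\eta)\,ds\ge\tfrac16\operatorname{tr}\Big(D\cdot\tfrac14(I-R)(I-R)^T\Big).$$
Integration over $\eta$ proves the inequality.

For a real polynomial $\psi$, both functions $Cx^2\pm\psi$ are convex on $(-\pi,\pi)$ if $C$ is large. So $D=0$ implies $\sum_x\psi(x)\delta_x=0$ for all such $\psi$, which means $\delta=0$. ∎

## 4 Two explicit families of geodesics

If $W=\mathbb R^2$, $R=e^{\varphi J}$ and $w=\sin^2(\varphi/2)$, then for every real $2\times2$ matrix $E$,
$$\det\Big(\frac{I+R}2+E\frac{I-R}2\Big)=1+w(\det E-1)-\tfrac12\sin\varphi\,\operatorname{tr}(EJ).\tag{7}$$

### 4.1 Geodesics with $A=0$

For $\pi>\sigma\ge\sigma'\ge0$, define
$$\rho(\sigma,\sigma')=\sigma^2+\sigma'^2-2\max_{0\le w\le1}\int_0^\infty\log\Big(1+w\big(a(s,\sigma)a(s,\sigma')-1\big)\Big)\,ds.$$
The integral is concave in $w$ and vanishes at $w=0$. By (6), its derivative there is $-h(\sigma,\sigma')$. Hence
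$$\rho(\sigma,\sigma')=\sigma^2+\sigma'^2\iff h(\sigma,\sigma')\ge0.\tag{8}$$
In particular, $\rho(\sigma,0)=\sigma^2$.

The next result gives the exact distance along these geodesics, also beyond the cut point. The singular values interact only in consecutive pairs.

**Theorem 4.** *Let $A=0$, and let $B$ have the singular values $\pi>\sigma_1\ge\sigma_2\ge\cdots$, continued by zeros. Then*
$$\operatorname{dist}(U_0,e^XU_0)^2=\sum_{j\ge1}\rho(\sigma_{2j-1},\sigma_{2j}).$$

*Proof.* After an isometry, $BB^T=\operatorname{diag}(\sigma_1^2,\dots,\sigma_m^2)$. Then $E=E_\mu(s)=\operatorname{diag}(a_1,\dots,a_m)$ with $a_j=a(s,\sigma_j)$. For every $s$, we have $a_1\ge\dots\ge a_m>0$.

Let $R\in SO(m)$ have the rotation angles $\pi\ge\varphi_1\ge\dots\ge\varphi_{\lfloor m/2\rfloor}\ge0$, and put $w_j=\sin^2(\varphi_j/2)$. We claim that
$$\det\Big(\frac{I+R}2+E\frac{I-R}2\Big)\le\prod_j\big(1+w_j(a_{2j-1}a_{2j}-1)\big).\tag{9}$$
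By continuity, we may assume $0<\varphi_j<\pi$. The skew-symmetric matrix $K=(I-R)(I+R)^{-1}$ has the angles $\kappa_j=\tan(\varphi_j/2)$. Let $\kappa_j'$ be the angles of $E^{1/2}KE^{1/2}$. The left side of (9) equals
$$\frac{\det(I+EK)}{\det(I+K)}=\prod_j\frac{1+\kappa_j'^2}{1+\kappa_j^2}.$$

The singular values of a skew-symmetric matrix are its angles, each counted twice. By Horn's inequality, the product of the $2l$ largest singular values is submultiplicative [2, Chapter III]. This gives
$$\prod_{j\le l}\kappa_j'^2\le\prod_{j\le l}a_{2j-1}a_{2j}\kappa_j^2\qquad\text{for all }l.$$
Both sequences of factors are nonincreasing, so their logarithms are related by weak majorization. Since $u\mapsto\log(1+e^u)$ is increasing and convex, it follows [2, Chapter II] that
$$\prod_j(1+\kappa_j'^2)\le\prod_j(1+a_{2j-1}a_{2j}\kappa_j^2).$$
This proves (9).

By (7), equality holds in (9) for block diagonal $R$ with blocks $e^{\varphi_jJ}$, and for such $R$ the $w_j$ can be chosen freely. Thus $\max\Phi_\mu$ is the sum of the maxima for the pairs. The claim follows from (1) and Lemma 2. If $m$ is odd, the unpaired value contributes $\sigma_m^2=\rho(\sigma_m,0)$. ∎

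### 4.2 Critical geodesics on $St(4,2)$

**Lemma 5.** *Let $(x_1,x_2)\in\mathcal C$.*

*(a) Let $X\in\operatorname{skew}(4)$ be horizontal for $St(4,2)$ with angles $x_1,x_2$. Then $B$ is invertible and $\gamma_X$ is minimizing on $[0,1]$. The upper left block $M$ of $e^X$ is symmetric, with eigenvalues in $[\cos x_1,\cos x_2]$.*

*(b) Every spectral measure on a plane that is supported in $\{\pm x_1,\pm x_2\}$, with atoms of rank at most one in case $x_1>x_2$, is the spectral measure of such an $X$.*

*Proof.* (a) We have $\det X=(\det B)^2$, so $B$ is invertible and the upper left block of $X^{-1}$ vanishes. Put $c=x_1\sin x_1=x_2\sin x_2$. Then $\sin x=c/x$ for $x\in\{\pm x_1,\pm x_2\}$, so the skew-symmetric part of $e^X$ is $-cX^{-1}$. Hence $M$ is symmetric. It is a compression of the symmetric part of $e^X$, whose eigenvalues are $\cos x_1$ and $\cos x_2$.

Let $\mu$ be the spectral measure of $X$, and let $E=E_\mu$. Since $\mu$ has mean zero,
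$$\int_0^\infty\operatorname{tr}(EJ)\,ds=-i\sum_xx\operatorname{tr}(\mu_xJ)=0.$$
By (7) and $\log(1+u)\le u$, minimality will follow from
$$\int_0^\infty(1-\det E)\,ds=0.\tag{10}$$
If $x_1=x_2=\omega$, then $\mu_{\pm\omega}=I/2$, and (10) is a case of (6).

Otherwise $\mu_x=\zeta_x\zeta_x^*$ with $\zeta_x\in\mathbb C^2$. Put $d_{xy}=|\det(\zeta_x,\zeta_y)|^2=\operatorname{tr}(\operatorname{adj}(\mu_x)\mu_y)$. Then $d_{xx}=0$ and $\sum_yy\,d_{xy}=0$. By the Cauchy–Binet formula,
$$\det E=\tfrac12\sum_{x,y}T(s,x)T(s,y)\,d_{xy},\qquad1=\tfrac12\sum_{x,y}d_{xy}.$$
So the integral in (10) is $\frac12\sum_{x\ne y}k(x,y)d_{xy}$.

For $x\ne y$ in the support, we have
$$k(x,y)=-\frac{xy}{c}(\cos x+\cos y).$$
For $y=-x$, this is $2x\cot x=2x^2\cos x/c$. For $|x|\ne|y|$, it follows from
$$k(x,y)=(x-y)\frac{\sin x+\sin y}{\cos y-\cos x},\qquad\cos^2y-\cos^2x=c^2\Big(\frac1{x^2}-\frac1{y^2}\Big).$$
The integral is therefore $-\frac1c\sum_xx\cos x\sum_yy\,d_{xy}=0$.

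(b) If $x_1=x_2$, take $A=0$ and $B=\omega I_2$. Otherwise write $\mu_{x_j}=\zeta_j\zeta_j^*$. Let $\xi_j$ be unit eigenvectors of $Y=\operatorname{diag}(x_1J,x_2J)$ for the eigenvalues $ix_j$. Define the real $2\times4$ matrix $F$ by $F\xi_j=\zeta_j$ and $F\bar\xi_j=\bar\zeta_j$. Then
$$FF^T=\sum_x\mu_x=I,\qquad FYF^T=i\sum_xx\mu_x=0.$$
If $O\in O(4)$ has $F$ as its last two rows, then $X=OYO^T$ is as required. ∎

## 5 The cut points under the canonical metric

We first dominate a general spectral measure by one that is built from the two families of Section 4.

**Proposition 6.** *Let $(x_1,x_2)\in\mathcal C$. Let $\mu$ be a spectral measure on $W$, $d=\dim W\ge2$, supported in $[-x_2,x_2]\cup\{\pm x_1\}$. If $x_1>x_2$, assume $\operatorname{rank}\mu_{x_1}\le1$. Then there is a spectral measure $\tilde\mu\ge_{cx}\mu$ with the following properties.*

*(a) For some plane $V\subset W$, the compression $\tilde\mu^V$ is the spectral measure of a horizontal $X_4\in\operatorname{skew}(4)$ with angles $x_1,x_2$.*

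*(b) $\Phi_{\tilde\mu}\le0$.*

*Proof.* If $x_1=x_2$, set $\tilde\mu_{\pm\omega}=I/2$ and take any plane $V$.

Let $x_1>x_2$. Write $\mu_{x_1}=\lambda_0\Gamma$ with $\Gamma=\zeta\zeta^*$, $\zeta\ne0$ and $\lambda_0\ge0$. Choose a real plane $V$ with $\zeta\in V^{\mathbb C}$. For $\lambda\ge0$, define
$$\mu^\lambda_{x_1}=\lambda\Gamma,\qquad\mu^\lambda_{x_2}=\frac I2-\frac\lambda2\Big[\Big(1+\frac{x_1}{x_2}\Big)\Gamma+\Big(1-\frac{x_1}{x_2}\Big)\bar\Gamma\Big],\qquad\mu^\lambda_{-x_j}=\overline{\mu^\lambda_{x_j}}.$$
This family has total mass $I$ and mean zero. For $\lambda=\lambda_0$,
$$\mu^{\lambda_0}_{x_2}=\sum_{|x|\le x_2}\tfrac12\big(1+x/x_2\big)\mu_x\succeq0.$$
The trace of $\mu^\lambda_{x_2}$ is negative for large $\lambda$. Let $\lambda_1\ge\lambda_0$ be the largest value for which $\mu^\lambda_{x_2}\succeq0$, and set $\tilde\mu=\mu^{\lambda_1}$.

The matrix $\tilde\mu_{x_2}$ is singular. It is block diagonal for $V\oplus V^\perp$ and equals $I/2$ on $V^\perp$. So all four atoms of $\tilde\mu^V$ have rank at most one. In both cases, Lemma 5(b) gives (a).

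To verify the order, let $\psi$ be convex. Subtracting an affine function, we may assume $\psi(\pm x_2)=0$. Then $\psi\le0$ on $[-x_2,x_2]$ and $\psi(\pm x_1)\ge0$, so
$$\sum_x\psi(x)(\tilde\mu_x-\mu_x)=(\lambda_1-\lambda_0)\big(\psi(x_1)\Gamma+\psi(-x_1)\bar\Gamma\big)-\sum_{|x|\le x_2}\psi(x)\mu_x\succeq0.$$
If $x_1=x_2$, the first term on the right is absent.

For (b), note that $\tilde\mu$ is the spectral measure of a horizontal matrix $\tilde X$ for $St(2d,d)$. This matrix is the direct sum of $X_4$ and $d-2$ copies of $x_2J$, where each copy acts on one upper and one lower coordinate. By Lemma 5(a), the upper left block of $e^{\tilde X}$ is orthogonally similar to
$$\operatorname{diag}(\cos\sigma_1,\cos\sigma_2,\cos x_2,\dots,\cos x_2),\qquad x_1\ge\sigma_1\ge\sigma_2\ge x_2.$$
By (I), Theorem 4 applies to this endpoint, and it pairs $\sigma_1$ with $\sigma_2$.

On $St(4,2)$, fact (I), Theorem 4 and Lemma 5(a) give $\rho(\sigma_1,\sigma_2)=x_1^2+x_2^2$. Since $x_2\le\omega$, (8) gives $\rho(x_2,x_2)=2x_2^2$. Together with $\rho(x_2,0)=x_2^2$, this yields
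$$\operatorname{dist}(U_0,e^{\tilde X}U_0)^2=x_1^2+(d-1)x_2^2=\|\tilde X\|^2.$$
Lemma 2 now shows $\Phi_{\tilde\mu}\le0$. ∎

We say that a horizontal $X$ *splits* if there are planes $P\subset\mathbb R^p\oplus0$ and $V\subset0\oplus\mathbb R^m$ such that $P\oplus V$ is $X$-invariant and the restriction of $X$ to it has the angles $\theta_1,\theta_2$.

**Theorem 7.** *Consider $St(n,p)$, $2\le p\le n-2$, under the canonical metric. Let $X\ne0$ be horizontal with angles $\theta_1\ge\theta_2\ge\cdots$.*

1. *The cut time satisfies $\tau(\theta_1,\theta_2)\le t_c(X)\le\pi/\theta_1$. For $\theta_2=0$, the bounds coincide.*
2. *For $\theta_2>0$, we have $t_c(X)=\tau(\theta_1,\theta_2)$ if and only if $X$ splits.*
3. *Let $\theta_2>0$ and let $X$ split along $P\oplus V$. If $A$ vanishes on $P$, the cut point is the first conjugate point. Otherwise, it is reached by a second minimizing geodesic.*

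*Proof.* **The bounds.** The upper bound was noted in Section 2.2. If $\theta_2>0$, we rescale $X$ so that $\tau=1$. Then $(x_1,x_2)=(\theta_1,\theta_2)\in\mathcal C$. The spectral measure $\mu$ of $X$ satisfies the hypotheses of Proposition 6, because $i\theta_1$ is a simple eigenvalue when $\theta_1>\theta_2$. By Proposition 3, $\Phi_\mu\le\Phi_{\tilde\mu}\le0$. Lemma 2 gives $t_c(X)\ge1$.

If $\theta_2=0$, the same argument applies to $tX$ for every $t$ with $x_1=t\theta_1\in(\omega,\pi)$, where $x_2$ is chosen with $(x_1,x_2)\in\mathcal C$. This proves statement 1. From now on, let $\theta_2>0$ and $\tau=1$.

**Splitting implies equality.** Write $X=X_4\oplus X'$, where $X_4$ acts on $P\oplus V$ and has the blocks $A_4,B_4$.

Suppose $A_4=0$, and let $Z$ be $J$ on $V$ and zero on $V^\perp$. By (3), (6) and (7), with $w=\sin^2(\varepsilon/2)$,
$$\Phi_\mu(e^{\varepsilon Z})=-w\,h(x_1,x_2)+O(w^2)=O(\varepsilon^4).$$
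The Hessian in Lemma 1 is positive semidefinite by minimality, and it vanishes on $(Z,Z)$. So it is degenerate, and $\gamma_X(1)$ is a conjugate point. Hence $t_c(X)=1$, and no conjugate point occurs earlier.

Suppose $A_4\ne0$, and let $S=\operatorname{diag}(I_2,-I_2)$. The horizontal matrix $SX_4^TS$ has the blocks $-A_4,B_4$. The upper left block of its exponential is $M^T$, which equals $M$ by Lemma 5(a). As in Section 2.1, conjugation by a suitable $\operatorname{diag}(I_2,O')$ turns it into a horizontal $Y_4$ whose geodesic has the same endpoint as that of $X_4$. The upper left block of $Y_4$ is still $-A_4$. Thus $Y_4\oplus X'\ne X$ generates a second geodesic of the same length to $\gamma_X(1)$, and $t_c(X)=1$. This also proves statement 3.

**Equality implies splitting.** Let $t_c(X)=1$. By Section 2.2, one of two cases occurs.

In the first case, some horizontal $Y\ne X$ with $\|Y\|=\|X\|$ satisfies $e^Y=e^X\hat R$ for an $R\in SO(m)$. Since $\theta_1<\pi$, the matrix $X$ is the only logarithm of $e^X$ of minimal norm, so $R\ne I$. From $\ell(e^Y)\le\|X\|^2$ and $\Phi_\mu\le0$, we get $\Phi_\mu(R)=0$. Put $W=\operatorname{range}(I-R)$.

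In the second case, $\gamma_X(1)$ is a conjugate point. By Lemma 1, there is a skew-symmetric $Z\ne0$ with $\Phi_\mu(e^{\varepsilon Z})=o(\varepsilon^2)$. Put $W=\operatorname{range}Z$.

In both cases $\dim W\ge2$. Apply Proposition 6 to $\mu^W$, and let $D$ be as in Proposition 3. Then
$$\Phi_{\mu^W}(R')\le-\tfrac1{24}\operatorname{tr}\big((I-R')^TD(I-R')\big)\qquad\text{for all }R'\in SO(W).$$
We take $R'=R|_W$ in the first case, and $R'=e^{\varepsilon Z}|_W$ with $\varepsilon\to0$ in the second. Since $I-R$, respectively $Z$, is invertible on $W$, we obtain $D=0$. Hence $\mu^W=\tilde\mu$. So there is a plane $V\subset W$ such that $\mu^V$ is the spectral measure of an $X_4$ as in Lemma 5.

Let $N$ be the smallest $X$-invariant subspace containing $V$. Its complexification is $\bigoplus_x\Pi_xV^{\mathbb C}$, and $\dim\Pi_xV^{\mathbb C}=\operatorname{rank}\mu^V_x$. The corresponding subspace for $X_4$ is all of $\mathbb R^4$, because $B_4$ is invertible. Therefore $\dim N=4$, and $X|_N$ has the angles $x_1,x_2$. In particular, $X|_N$ is invertible. As $X$ is horizontal, $P=XV$ is a plane in $\mathbb R^p\oplus0$. Thus $N=P\oplus V$, and $X$ splits. ∎

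We first specialize to velocities that are orthogonal to the starting frame.

**Corollary 8.** *Let $2\le p\le n-2$ and $A=0$. Let $\sigma_1\ge\sigma_2$ be the two largest singular values of $B\ne0$. Then the cut point of $\gamma_X$ is its first conjugate point, and it occurs at time $\tau(\sigma_1,\sigma_2)$.*

*Proof.* The nonzero angles of $X$ are the nonzero singular values of $B$. If $\sigma_2>0$, the two leading pairs of singular vectors provide a splitting. If $\sigma_2=0$, then $B=\sigma_1vu^T$ with unit vectors $u,v$. The point $\gamma_X(\pi/\sigma_1)$ does not depend on $v\in\mathbb R^m$, so it is conjugate to $U_0$. ∎

For $\sigma_1=\sigma_2=1/\sqrt2$, the cut time is $\sqrt2\,\omega\approx2.8691$, as in [10]. For $\sigma_1=1$ and $\sigma_2=1/2$, it is $2\arccos(1/4)$, whatever the smaller singular values are.

**Remark 1.** The lower bound of Theorem 7 is attained for every spectrum that a horizontal matrix can have. Let $X$ have $l\ge2$ nonzero angles, with invariant planes spanned by orthonormal vectors $u_j,v_j$. Since $\operatorname{rank}X\le2p$, we have $l\le p$. The bilinear form of $X$ vanishes on $\operatorname{span}(v_1,\dots,v_l)\oplus\ker X$, which has dimension $n-l\ge m$. Choose an $m$-dimensional subspace of it that contains $v_1,v_2$, and use it for the last $m$ coordinates. The resulting orthogonal conjugate of $X$ is horizontal and splits.

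**Corollary 9.** *For $2\le p\le n-2$, the canonical injectivity radius of $St(n,p)$ is $\sqrt2\,\omega$. A geodesic has its cut point at this distance if and only if $A=0$ and $B$ has rank two with two equal nonzero singular values.*

*Proof.* Put $x_j=\tau\theta_j$. By Theorem 7, the cut point has squared distance at least $\tau^2\|X\|^2\ge x_1^2+x_2^2$. By (2), $f(u)=f_0(u^2)$ with $f_0$ strictly concave and decreasing on $[0,4\pi^2)$. Hence
$$0=f_0\big((x_1+x_2)^2\big)+f_0\big((x_1-x_2)^2\big)\ge1+f_0\big(2x_1^2+2x_2^2\big),$$
with equality only for $x_1=x_2$. Since $f_0(4\omega^2)=\omega\cot\omega=-1$, we get $x_1^2+x_2^2\ge2\omega^2$.

If the distance equals $\sqrt2\,\omega$, then $\theta_1=\theta_2$, all other angles vanish, and $X$ splits. The diagonal blocks of $X_4^2=-\theta_1^2I$ give $B_4B_4^T=\theta_1^2I$ and then $A_4=0$. The converse is Corollary 8. ∎

Thus, up to isometry and scaling, the geodesic of [10] is the only one that realizes the injectivity radius.

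**Remark 2.** To identify its conjugate point as the cut point, [10, Remark 2] asserts that nonconjugate cut points have distance at least $\pi$. Our proof does not use this assertion, and it does not hold in general.

Indeed, take $X$ as in Lemma 5(a) with $A\ne0$, so that $x_1>x_2$. By (7) and (10),
$$\Phi_\mu(e^{\varphi J})=-\frac{\varphi^2}8\int_0^\infty\operatorname{tr}(EJ)^2\,ds+O(\varphi^3).$$
If $\operatorname{tr}(EJ)$ vanished identically, all $\mu_x$ would be real, since $b(\cdot,x_1)$ and $b(\cdot,x_2)$ are linearly independent. Then the lower right block $-BAB^T$ of $X^3$ would vanish, which is impossible. By Lemma 1, the cut point $\gamma_X(1)$ is not conjugate. For $X$ close to the generator with $A=0$ and $B=\omega I_2$, its distance is close to $\sqrt2\,\omega<\pi$.

The comparison principle also covers complex frames.

**Corollary 10.** *Let $1\le p\le n-1$, and equip $U(n)/U(m)$ with the quotient of the metric $\frac12\operatorname{Re}\operatorname{tr}(X^*Y)$. For a horizontal $X\ne0$, let $\theta_1\ge\theta_2$ be the moduli of the two extreme eigenvalues of $-iX$. Then $t_c(X)\ge\tau(\theta_1,\theta_2)$. The injectivity radius is $\omega$.*

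*Proof.* Formula (1) holds with $U(m)$ in place of $SO(m)$, and passing to real forms doubles $\ell$. Because of the zero block, the extreme eigenvalues lie weakly on opposite sides of $0$. As in the proof of Theorem 7, we may assume that the spectrum of $-iX$ lies in $[-x_2,x_1]$ or in $[-x_1,x_2]$, where $(x_1,x_2)\in\mathcal C$. We must show $\Phi_\mu(R)\le0$ for $R\in U(m)\subset SO(2m)$, where $\mu$ is the spectral measure of the real form of $X$.

On $(\mathbb R^{2m})^{\mathbb C}=\mathbb C^m\oplus\overline{\mathbb C^m}$, the measure $\mu$ has two diagonal blocks, one supported in each of these intervals. Each block has mass $I$ and mean zero. Replace each block by $I$ times the probability measure of mean zero on the two endpoints of its interval. A convex function lies below its chord, so this gives $\tilde\mu\ge_{cx}\mu$.

Both $\tilde\mu$ and $R$ decompose along orthogonal complex eigenlines of $R$. Each line is a real plane to which Lemma 5(b) applies. Lemma 5(a) and Proposition 3 give $\Phi_\mu(R)\le\Phi_{\tilde\mu}(R)\le0$.

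Finally, $\|X\|^2\ge(\theta_1^2+\theta_2^2)/2$. By the inequality $x_1^2+x_2^2\ge2\omega^2$ above, every cut point has distance at least $\omega$. For $A=0$ and $B$ of rank one and norm one, (7) and (8) show that a rotation in $U(1)=SO(2)$ shortens $\gamma_X$ at every time $t\in(\omega,\pi)$. ∎

## 6 Summary

On $St(n,p)$, $2\le p\le n-2$, under the canonical metric, every geodesic is minimizing up to a time $\tau(\theta_1,\theta_2)$ that depends only on the two largest angles of its generator. This bound is the best possible one in terms of the spectrum. It is the exact cut time if and only if $\theta_2=0$ or the generator splits. For all velocities with $A=0$, the cut point is the first conjugate point, which extends the theorem of Stoye and Zimmermann to arbitrary singular values and dimensions.

For generators with $\theta_2>0$ that do not split, we obtain only $\tau<t_c\le\pi/\theta_1$. Their exact cut time is not determined here, and noncanonical metrics are not treated.
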